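# The Simulation Cost of Tight Error Bounds for Projected Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a projected linear equation is at most $\beta$ times the distance from the true solution to the approximation subspace, where $\beta$ is the tight factor of Yu and Bertsekas. We ask how much simulation it takes to learn $\beta$. Consider one run of an $n$-state Markov chain with bounded mixing time, a fixed number of features, and bounded, well-conditioned data. The worst-case answer is of order $n/\log n$ steps, or $\sqrt n$ steps if the projection weights are known. This covers TD($\lambda$) for every $\lambda\in[0,1)$.

We also determine the best bound that much shorter runs can be guaranteed to certify. It is a factor $\bar\beta$ formed from the second moment of the eligibility trace, and under the same assumptions its cost is independent of $n$. The lower bounds hold around every problem with $\beta<\bar\beta$ and need no contraction. With exploration, $\bar\beta$ can be infinite although $\beta=1$.

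## 1. Introduction

### 1.1 Projected Equations and Simulation

Let $x^*$ and $\bar x$ solve, respectively,
$$x=Ax+b,\qquad x=\Pi(Ax+b).$$
Here $\Pi$ is the projection, in a weighted Euclidean norm $\|\cdot\|_\xi$, on the range $S$ of an $n\times k$ matrix $\Phi$ of rank $k$ with rows $\phi(i)'$.

We use the simulation framework of [2]. The weight vector $\xi$ is the invariant distribution of an irreducible aperiodic transition matrix $Q$. For real multipliers $w_{ij}$ and a fixed $\lambda\in[0,1)$,
$$T=[q_{ij}w_{ij}],\qquad A=(1-\lambda)\sum_{l\ge0}\lambda^lT^{l+1}.$$
We call $\mathcal P=(Q,w,\Phi)$ a *problem*. We always assume that $I-\Pi A$ is invertible and $\lambda\sigma(|T|)<1$, where $\sigma$ is the spectral radius and $|T|$ is taken entrywise. Examples are:

- on-policy TD($\lambda$) with discount factor $\alpha\in(0,1]$, where $w\equiv\alpha$;
- evaluation of a chain $P$ with exploration, where $w_{ij}=\alpha p_{ij}/q_{ij}$;
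- general linear systems, where $\lambda=0$ and $w_{ij}=a_{ij}/q_{ij}$.

### 1.2 Two Kinds of Known Bounds

With $\Xi=\mathrm{diag}(\xi)$, define the $k\times k$ matrices
$$B=\Phi'\Xi\Phi,\quad M=\Phi'\Xi A\Phi,\quad R=\Phi'\Xi A\Xi^{-1}A'\Xi\Phi,\quad J=B^{1/2}(B-M)^{-1}.$$
For symmetric $X$, put
$$\Gamma(X)=1+\max_{|v|=1}v'J(X-MB^{-1}M')J'v.$$
This function is convex, and nondecreasing in the semidefinite order. Sharpening the contraction bounds of [3], Yu and Bertsekas [1, Theorem 2] showed that
$$\|x^*-\bar x\|_\xi\le\beta\,\|x^*-\Pi x^*\|_\xi,\qquad \beta^2=\Gamma(R),\tag{1}$$
and that no smaller factor works for all $b$. Scherrer [4] identified $\beta$ as the norm of an oblique projection.

Simulation yields $B$ and $M$ easily. The matrix $R$ is harder, and [1] leaves TD($\lambda$) with $\lambda>0$ without a way to estimate it. Bounds of the second kind avoid $R$, but they need $\|A\|_\xi$ and are not tight:
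$$\beta^2\le\Gamma(\|A\|_\xi^2B)\le1+\|A\|_\xi^2\,\sigma(JBJ').\tag{2}$$
The last expression is from [1, Theorem 1]. The middle one is due to Mou, Pananjady and Wainwright [5].

### 1.3 The Question

*What is the sharpest bound that a simulation of given length can certify?*

Theorem 1 gives estimators of $\beta$, and of an upper bound $\bar\beta$, under regularity and mixing assumptions. Theorem 2 shows that short runs cannot be guaranteed to certify anything below $\bar\beta$. Theorem 3 gives the minimax error for estimating $\beta$ over a range of run lengths that includes the threshold.

The lower bounds in [5, 8], and the trajectory analyses in [6, 7], concern estimation of the solution rather than of its error factor. The closest is [5], which uses a birthday argument with independent samples. Sutton and Barto [9, §11.6] observe that some error measures cannot be learned when only features are visible. In our setting the states are visible too.

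The scale $n/\log n$ is familiar from estimating the unseen part of a distribution [10]. Our use of Chebyshev polynomials and moment matching follows Wu and Yang [11], and the estimator for known $\xi$ is a collision statistic, as in [12]. The new ingredients are a last-visit estimator that handles traces and dependence, and chains that hide whether their states record the past.

## 2. Simulation-Based Error Analysis

### 2.1 Motivation and Definitions

A *procedure* knows $\lambda$, the state set, $w$ and $\Phi$, but not $Q$. It observes $N$ consecutive states of the stationary chain and may randomize. We treat separately the case in which it is also given $\xi$, and write
$$n_*=\begin{cases}n/\log n&\text{if }\xi\text{ is unknown},\\ \sqrt n&\text{if }\xi\text{ is known}.\end{cases}$$

Let $d(s)=\max_i\|Q^s_{i\cdot}-\xi\|_{TV}$. The mixing time is the least $s\ge1$ with $d(s)\le1/4$. If it is at most an integer $\tau$, then $d(s)\le2^{-\lfloor s/\tau\rfloor}$ [16, §4.5], so
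$$\sum_{s\ge0}d(s)\le2\tau,\qquad\sum_{s\ge0}\sqrt{d(s)}\le4\tau.\tag{3}$$

A problem is *$D$-regular* if $|\phi(i)|$, $|w_{ij}|$, $\|B^{-1}\|$ and $\|(B-M)^{-1}\|$ are all at most $D$, and $\lambda|w_{ij}|\le1-1/D$. Every on-policy problem, and every problem with $\lambda=0$, is $D$-regular for some $D$.

For the two-sided stationary chain $(i_t)$, define the trace
$$y_t=(1-\lambda)\sum_{l\ge1}\lambda^{l-1}w_{i_{t-l}i_{t-l+1}}\cdots w_{i_{t-1}i_t}\,\phi(i_{t-l}).\tag{4}$$
The series converges in $L^1$, and
$$y_{t+1}=w_{i_ti_{t+1}}\big(\lambda y_t+(1-\lambda)\phi(i_t)\big).\tag{5}$$
Put
$$\mu_j=E[y_0\mid i_0=j],\qquad Y=E[y_0y_0'],\qquad \bar\beta^2=\Gamma(Y),$$
with $\bar\beta=\infty$ if $E|y_0|^2=\infty$. The $\mu_j$ are a version of the expected traces of [13].

We will see that $R$ measures how much of the trace can be read off the current state. This can change while the law of the features stays fixed. Say that $\tilde{\mathcal P}=(\tilde Q,\tilde w,\tilde\Phi)$ is a *refinement* of $\mathcal P$ if some map $\pi$ between the state sets satisfies
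$$\tilde\phi(u)=\phi(\pi u),\qquad\tilde w_{uv}=w_{\pi u,\pi v},\qquad\sum_{v:\,\pi v=j}\tilde q_{uv}=q_{\pi u,j}.$$
Let $\mathcal R(n,\tau)$ be the set of refinements of $\mathcal P$ with at most $n$ states and mixing time at most $\tau$. The symbols $\beta,\bar\beta$ without an argument refer to $\mathcal P$.

### 2.2 Technical Lemmas

**Lemma 1.** *We have $M=E[y_0\phi(i_0)']$ and $R=\sum_j\xi_j\mu_j\mu_j'$. Every refinement $\tilde{\mathcal P}$ has the same $B$, $M$ and $\bar\beta$ as $\mathcal P$, inherits $D$-regularity, and satisfies $\beta\le\beta(\tilde{\mathcal P})\le\bar\beta$.*

*Proof.* Taking expectations in (4) shows that $\xi_j\mu_j$ is column $j$ of $\Phi'\Xi A$. This gives both formulas.

If $(u_t)$ is the stationary refined chain, then $i_t=\pi u_t$ is the original chain, with the same features and trace. The refined $R$ is the second moment of $E[y_0\mid u_0]$. By Jensen's inequality it lies above $R$, and below $Y$ when $Y$ exists. ∎

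The next lemma is used to compensate for states that the run misses. We write $\mathrm{Ch}_K$ for the Chebyshev polynomial of degree $K$.

**Lemma 2.** *Let $m$ be large and $K=\lfloor(\log m)/20\rfloor$. There is a function $\psi$ on $\{0,\dots,m\}$ with $\psi(0)=0$, $\psi(z)=1$ for $z\ge K$, and $|\psi|\le m^{1/10}$, such that for $h<1$ and $Z\sim\mathrm{Bin}(m,h)$,*
$$\frac h{1-h}\,|1-E\psi(Z)|\le\frac8{mK}.$$

*Proof.* Let
$$p(x)=\frac{1-\mathrm{Ch}_K(1-2x)}{2K^2x}=\sum_{z<K}a_zx^z.$$
Then $a_0=1$, and $0\le xp(x)\le K^{-2}$ on $[0,1]$. The coefficients of $\mathrm{Ch}_K(1-2x)$ alternate in sign, so $\sum|a_z|\le\mathrm{Ch}_K(3)\le6^K$.

Put $\Delta=8K/m\le1$, and set $\psi(z)=1-a_z\Delta^{-z}/\binom mz$ for $z<K$. Since $\binom mz\ge(m/z)^z$, we have $|\psi|\le1+6^K\le m^{1/10}$. Writing $h/(1-h)=\Delta x$ gives
$$\frac h{1-h}|1-E\psi(Z)|=\Delta\,x|p(x)|\,(1+\Delta x)^{-m}.$$
For $x\le1$ this is at most $\Delta/K^2=8/(mK)$. For $x\ge1$ it is at most $\Delta6^Kx^K(1+\Delta x)^{-m}$. That expression decreases on $[1,\infty)$, and at $x=1$ it is at most $\Delta6^K2^{-8K}\le\Delta/K^2$. ∎

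We now construct refinements of a fixed problem $\mathcal P$ with $n_0$ states. Fix $L\ge1$. Independently of $(i_t)$, divide time into *epochs* of independent lengths, each equal to $L$ or $L+1$ with equal probability. The time $a_t\in\{0,\dots,L\}$ since the current epoch began is an irreducible aperiodic chain. Its invariant probabilities satisfy $\nu_a\le1/L$.

A *tag system* is a probability distribution on finitely many tags, each marked as *recording* or *forgetful*. Let $\theta$ be the total probability of the recording tags. Each epoch independently draws one tag $u$, and the refined state is
$$(u,a_t,i_{t-a_t},\dots,i_t)\ \text{ if $u$ is recording},\qquad(u,a_t,i_t)\ \text{ if $u$ is forgetful}.$$
Only states of positive stationary probability are kept. We may also *split* a state into copies, one of which is drawn afresh, with fixed positive probabilities, at each visit.

**Lemma 3.** *This construction, with or without splitting, gives a refinement whose mixing time is at most a number $\tau_L$ depending only on $L$ and $\mathcal P$. Its squared tight factor is $f_L(\theta)$, where $f_L$ is continuous, convex and nondecreasing, $f_L(0)=\beta^2$, and $f_L(1)\to\bar\beta^2$ as $L\to\infty$.*

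*Proof.* The process is Markov, and the map to $i_t$ has the required properties. For $s\ge1$, the state at time $s+L$ is a function of $(a_t,i_t)_{s\le t\le s+L}$, a fresh tag, and a fresh choice of copy. Its distance from stationarity is therefore at most that of $(a_s,i_s)$. This gives irreducibility, aperiodicity and the bound $\tau_L$.

Let $y^{(a)}=E[y_0\mid i_{-a},\dots,i_0]$. Tags and epochs are independent of $(i_t)$, and the choice of a copy carries no further information about $y_0$. By Lemma 1, the refined $R$ equals
$$(1-\theta)R+\theta Y_L,\qquad\text{where}\quad Y_L=\sum_{a=0}^L\nu_aE[y^{(a)}y^{(a)\prime}]\succeq R.$$
Define $f_L(\theta)$ by applying $\Gamma$ to this matrix.

By martingale convergence, $y^{(a)}\to y_0$ almost surely. If $y_0\in L^2$, the convergence also holds in $L^2$, so $Y_L\to Y$. Otherwise Fatou's lemma gives $\operatorname{tr}Y_L\to\infty$, and $\Gamma(Y_L)\to\infty$ because $J$ is invertible. ∎

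The *pattern* of a sequence of tags specifies which draws are equal, together with the mark of each tag drawn at least twice.

**Lemma 4.** *Fix $\kappa\in(0,1/4]$. There is $c>0$ such that the following holds for all large $r$ and all $N$. For some $\eta\in[\min\{1,cr/(N\log r)\},1]$, there are two random tag systems with at most $r$ tags such that:*

- *the first always has $\theta\le1-(1-\kappa)\eta$, and the second always has $\theta\ge1-\kappa\eta$;*
- *the laws of their patterns of $N$ draws are within $\kappa/2$ in total variation.*

*Proof.* Choose $\epsilon>0$ with $\cosh2\epsilon<1+\kappa$. Put
$$K=\lceil\log r\rceil,\quad\Lambda=K/20,\quad x_0=\epsilon^2\Lambda/K^2,\quad H=rx_0/2,\quad\eta=\min\{1,H/(2N)\}.$$
Thus $H$ is of order $r/\log r$. All limits below are as $r\to\infty$, uniformly in $N$.

Let $x_0<\dots<x_K=\Lambda$ be the points at which
$$g(x)=\mathrm{Ch}_K\Big(\frac{\Lambda+x_0-2x}{\Lambda-x_0}\Big)$$
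takes the values $g(x_i)=(-1)^i$. Let $\rho_i=\prod_{j\ne i}x_j/(x_j-x_i)$ be the Lagrange weights for evaluation at zero. Then
$$\sum_i\rho_i=1,\qquad\sum_i\rho_ix_i^s=0\quad(1\le s\le K).\tag{6}$$
Since $\rho_i$ has sign $(-1)^i$, for large $r$ we have
$$\zeta:=\sum_i|\rho_i|=g(0)=\cosh\big(2K\operatorname{artanh}(\epsilon/K)\big)\le1+\kappa.$$

*Construction.* For each $i$, independently create a Poisson number of tags of weight $x_i$, with mean number $H|\rho_i|/(\zeta x_i)$. In the first system these tags are forgetful exactly when $\rho_i>0$. In the second they are forgetful exactly when $\rho_i<0$. If $2N>H$, add to each system one extra recording tag of weight $2N-H$. Probabilities are proportional to weights.

The Poisson tags number at most $r/2$ in expectation. The total weight $W$ has mean $\max\{H,2N\}=H/\eta$. The forgetful weight has mean at least $(1-\kappa/2)H$ in the first system and at most $\kappa H/2$ in the second. Each of these weights has variance at most $H\Lambda=o(H^2)$. Hence the size bound and the inequalities for $\theta$ hold with probability $1-o(1)$. Conditioning on them changes each law by $o(1)$, so it suffices to compare the unconditioned systems.

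*Comparison.* Make a Poisson($W$) number of draws. This number is at least $N$ with probability $1-o(1)$, and in that event the full pattern determines the pattern of the first $N$ draws. The draws come in uniformly random order. So the full pattern is generated, by the same rule in both systems, from:

1. the count of the extra tag;
2. the number of other tags drawn exactly once;
3. for each mark and each $z\ge2$, the number of other tags with that mark drawn $z$ times.

These are independent Poisson variables, and the first two have the same means in both systems. For each variable of the third kind, the means differ in absolute value by
$$\frac H\zeta\Big|\sum_i\rho_i\frac{x_i^{z-1}e^{-x_i}}{z!}\Big|.$$
Expand the exponential. By (6), all terms of degree at most $K$ vanish. The sum of all the differences is thus at most
$$2H\!\!\sum_{z+l\ge K+2}\frac{\Lambda^{z+l-1}}{z!\,l!}=\frac{2H}\Lambda\sum_{s\ge K+2}\frac{(2\Lambda)^s}{s!}\le\frac{2H}\Lambda e^{-K}\le\frac{\epsilon^2}{K^2}.$$
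Here we used $(2\Lambda)^s/s!\le(e/10)^s\le e^{-s}$. This sum bounds the total variation distance between the two Poisson families, and it tends to zero. ∎

**Lemma 5.** *Fix $L$ and $\kappa\in(0,1/4]$. Whether $\xi$ is known or unknown, there is $c>0$ such that the following holds for all large $n$ and all $N$. For some $\eta\in[\min\{1,cn_*/N\},1]$, there are random problems $\mathcal P^-,\mathcal P^+\in\mathcal R(n,\tau_L)$ that always satisfy*
$$\beta(\mathcal P^-)^2\le f_L(1-(1-\kappa)\eta),\qquad\beta(\mathcal P^+)^2\ge f_L(1-\kappa\eta),$$
*and for which the laws of a procedure's entire input are within $\kappa$ in total variation.*

*Proof for unknown $\xi$.* Each tag contributes at most $(L+1)n_0^L$ states above each original state. Apply Lemma 4 with $r$ a small enough fixed fraction of $n$, so that at most $\lfloor n/n_0\rfloor$ states lie above each original state.

Bring each of these numbers to exactly $\lfloor n/n_0\rfloor$ by splitting. Give the added copies such small probabilities that the run meets one with probability at most $\kappa/4$. Name the states above $j$ by a uniformly random bijection with $\{j\}\times\{1,\dots,\lfloor n/n_0\rfloor\}$. The state set, multipliers and features are now deterministic and the same for $\mathcal P^-$ and $\mathcal P^+$.

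Ignore the added copies, at a total cost of $\kappa/2$. Two states of the run then coincide exactly when they have the same tag, the same value of $a_t$, and the same stored states. This cannot occur within one epoch. So the coincidences are determined by the process $(a_t,i_t)$ and by the pattern of at most $N$ tag draws, which is independent of that process. Given the coincidences and $(i_t)$, the names are uniform. Lemmas 3 and 4 complete this case.

*Proof for known $\xi$.* Use a *light* tag of probability $\eta$ and, if $\eta<1$, a recording tag of probability $1-\eta$. The light tag is recording in $\mathcal P^+$ and forgetful in $\mathcal P^-$. The squared factors are $f_L(1)$ and $f_L(1-\eta)$.

Let $\Omega$ be the set of possible records $\omega=(a,j_0,\dots,j_a)$. Let $p_\omega$ be their stationary probabilities, with minimum $p_{\min}>0$. Call $(a,j_a)$ the *class* of $\omega$, and put $n'=n-2|\Omega|$. Divide each mass $p_\omega$ into $\lfloor n'p_\omega\rfloor$ *full* copies of mass $1/n'$ and at most one smaller remainder.

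Split the light states using these copies, drawn in proportion to their masses. In $\mathcal P^+$, draw among the copies of the current record. In $\mathcal P^-$, draw among all copies in the class $(a_t,i_t)$. Both chains have the same state set, of size at most $n$. They also have the same invariant distribution, which gives each copy $\eta$ times its mass. Finally, permute the names of the full copies uniformly within each class. This preserves the weights, multipliers and features.

Condition on the tags and on $(a_t,i_t)$, and let $V$ be the number of light steps. At each such step, any specified copy has probability at most $1/(n'p_{\min})$, and so does the set of all remainders. A remainder or a repeated copy therefore occurs with probability at most $V^2/(n'p_{\min})$.

If neither occurs, then in both problems the light steps show uniformly chosen distinct names of full copies in the respective classes. The total variation distance is thus at most
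$$E\min\Big\{1,\frac{V^2}{n'p_{\min}}\Big\}\le\frac{EV}{\sqrt{n'p_{\min}}}=\frac{\eta N}{\sqrt{n'p_{\min}}}.$$
Take $\eta=\min\{1,\kappa\sqrt{n'p_{\min}}/N\}$. ∎

### 2.3 Main Results: Estimating the Factors

The *risk* of an estimate $\hat a$ of a number $a$ is $E\min\{1,|\hat a-a|\}$.

**Theorem 1.** *There are procedures, not using $\tau$ or $D$, with the following risks on every $D$-regular problem with at most $n$ states and mixing time at most $\tau$. Here $C=C(k,D)$ and $N\ge N_0(\tau,D)$.*

- *(a) For $\bar\beta$, the risk is at most $CN^{-1/3}$.*
- *(b) For $\beta$ with $\xi$ unknown, it is at most $C\big(\tau n/(N\log N)+N^{-1/3}\big)$.*
- *(c) For $\beta$ with $\xi$ known, it is at most $C\big(\tau\sqrt n/N+N^{-1/3}\big)$.*

*Proof.* Put $\ell=\lceil\log^2N\rceil$ and $m=\lfloor N/(6\ell)\rfloor$. Take $2m$ consecutive segments of length $3\ell$, and discard the first $\ell$ steps of each. Call the last $\ell$ steps of a segment its *block*. At each time in a block, truncate (4) to $\ell$ terms, so that it uses only retained states.

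The retained pieces can be coupled to independent stationary pieces with failure probability at most $2m\,d(\ell)$. The traces are bounded by $D^3$, and truncation changes them by at most $D^3(1-1/D)^\ell$. Both errors are at most $1/N$ for $N\ge N_0$. We may therefore treat the pieces as independent and let $y_t,\mu_j,M,R,Y$ refer to truncated traces. To simplify constants, we bound errors as if $|y_t|\le1$.

The factors are Lipschitz functions of $(B,M,Y)$ and $(B,M,R)$ near the true values, with radius and constant depending only on $k$ and $D$. We plug in estimates, symmetrizing that of $R$, and report $1$ if the resulting $\Gamma$ is undefined or below $1$. It then suffices to bound the mean absolute error of each matrix entry.

*(a)* Averages over the blocks estimate $B$, $M$ and $Y$ with error $O(m^{-1/2})$. This proves (a). For the other parts, it remains to estimate $R_{pq}=\sum_j\xi_j\mu_{jp}\mu_{jq}$.

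*(b)* Let $Z_j$ be the number of the last $m$ blocks that visit $j$. From each such block, take the coordinate $y_{tq}$ at the **last** visit to $j$. Let $g_j$ be the average of these values multiplied by $\psi(Z_j)$, with $g_j=0$ if $Z_j=0$. The estimate is
$$\hat R_{pq}=\frac1{m\ell}\sum_{t\text{ in the first }m\text{ blocks}}y_{tp}\,g_{i_t}.$$

*Bias.* Given $i_t=j$, whether $t$ is the last visit depends only on the future, whereas $y_t$ depends only on the past. By the Markov property, the value taken from a visiting block has mean exactly $\mu_{jq}$. (This is the time reversal of the unbiasedness of first-visit Monte Carlo [14].) Hence $Eg_j=\mu_{jq}E\psi(Z_j)$, where $Z_j\sim\mathrm{Bin}(m,h_j)$ and $h_j\ge\xi_j$ is the probability that a block visits $j$.

Counting visits from the first one onward, and using (3),
$$\ell\xi_j\le h_j\sum_{s<\ell}(Q^s)_{jj}\le h_j(\ell\xi_j+2\tau).$$
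Thus $\xi_j\le(2\tau/\ell)\,h_j/(1-h_j)$ if $h_j<1$. If $h_j=1$, then $\psi(Z_j)=1$. By Lemma 2, the bias is at most
$$\sum_j\xi_j|1-E\psi(Z_j)|\le\frac{16\tau n}{\ell mK}=O\Big(\frac{\tau n}{N\log N}\Big).$$

*Variance.* Given the last $m$ pieces, $\hat R_{pq}$ has variance at most $m^{-4/5}$ and mean $G=\sum_j\xi_j\mu_{jp}g_j$. Let $G^-$ be computed in the same way, with the same $\psi$, after deleting one block. The Efron–Stein inequality [17, Theorem 3.1] gives $\operatorname{Var}G\le mE(G-G^-)^2$.

The deleted block affects only the at most $\ell$ states it visits. If $Z_j^-$ other blocks visit such a state $j$, then $g_j$ changes by at most $2Km^{1/10}/(Z_j^-+1)$. This follows from $|\psi|\le m^{1/10}$ when $Z_j^-<K$, and from $\psi=1$ otherwise.

The count $Z_j^-\sim\mathrm{Bin}(m-1,h_j)$ is independent of the deleted block, and
$$E(Z_j^-+1)^{-2}\le2E\big[(Z_j^-+1)(Z_j^-+2)\big]^{-1}\le2(mh_j)^{-2}.$$
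By the Cauchy–Schwarz inequality,
$$\operatorname{Var}G\le8\ell K^2m^{-4/5}\sum_j\xi_j^2/h_j\le8\ell K^2m^{-4/5}.$$
Both variance terms are $O(N^{-2/3})$.

*(c)* For each block, define a vector $U$ by
$$U(j)=\frac1{\ell\sqrt{\xi_j}}\sum_ty_{tp}\mathbf 1\{i_t=j\},$$
and define $V$ likewise with $q$ in place of $p$. Let $\bar U$ be the average over the first $m$ blocks and $\bar V$ the average over the last $m$. Their means $u,v$ satisfy $u'v=R_{pq}$. We use the estimate $\bar U'\bar V$, whose error is
$$(\bar U-u)'v+u'(\bar V-v)+(\bar U-u)'(\bar V-v).$$
Since $|U'v|,|u'V|\le1$, each of the first two terms has variance at most $1/m$.

The third term has second moment at most $m^{-2}\operatorname{tr}(E[UU']E[VV'])\le m^{-2}\|W\|_F^2$. Here $W$ is the matrix $E[UU']$ obtained when $y_{tp}\equiv1$, which dominates both matrices entrywise in absolute value. Explicitly, $W=\ell^{-2}\sum_{s,t=1}^\ell W_{t-s}$, where $W_s=W_{-s}'=\Xi^{1/2}Q^s\Xi^{-1/2}$ for $s\ge0$. Moreover,
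$$\|W_s-\sqrt\xi\sqrt\xi\,'\|_F^2=\sum_{i,j}\frac{\xi_i}{\xi_j}\big((Q^s)_{ij}-\xi_j\big)^2\le d(s)\sum_{i,j}\frac{\xi_i}{\xi_j}\big((Q^s)_{ij}+\xi_j\big)\le2n\,d(s).$$
By (3), $\|W\|_F\le1+12\tau\sqrt n/\ell$. The mean absolute error is therefore at most $3m^{-1/2}+12\tau\sqrt n/(m\ell)$. ∎

**Note.** Given $\tau$ and $D$, Markov's inequality turns these estimates into upper confidence bounds. At fixed accuracy and confidence, certifying $\bar\beta$ takes a number of steps independent of $n$, and certifying $\beta$ takes $O(n_*)$ steps.

### 2.4 Main Results: Limits of Simulation

**Theorem 2.** *Let $\mathcal P$ be any problem, let $0<\beta_0<\bar\beta$, and let $\delta\in(0,1/2)$. There are $\tau$ and $c>0$ such that the following holds for all large $n$ and all $N\le cn_*$. Suppose that the output $\hat\beta$ of a procedure satisfies*
$$\Pr\big(\hat\beta\ge\beta(\tilde{\mathcal P})\big)\ge1-\delta\qquad\text{for every }\tilde{\mathcal P}\in\mathcal R(n,\tau).$$
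*Then for some $\tilde{\mathcal P}\in\mathcal R(n,\tau)$,*
$$\beta(\tilde{\mathcal P})\le\beta+\delta\qquad\text{and}\qquad\Pr(\hat\beta\ge\beta_0)\ge1-2\delta.$$

*Proof.* By Lemma 3, choose $L$ with $f_L(1)>\beta_0^2$. Then choose $\kappa\le\min\{\delta,1/4\}$ so that $f_L(1-\kappa)\ge\beta_0^2$ and $f_L(\kappa)\le(\beta+\delta)^2$. Take $\tau=\tau_L$ and $c$ from Lemma 5, so that $\eta=1$.

Under $\mathcal P^+$, the event $\hat\beta\ge\beta_0$ has probability at least $1-\delta$. It therefore has probability at least $1-2\delta$ under $\mathcal P^-$, and hence under some realization of $\mathcal P^-$. ∎

**Theorem 3.** *Let $\mathcal P$ be $D$-regular with $\beta<\bar\beta$, and fix a sufficiently large $\tau$. For all large $n$, the minimax risk of estimating the tight factor over $\mathcal R(n,\tau)$ is*
$$\Theta\Big(\min\Big\{1,\frac n{N\log n}\Big\}\Big)\quad\text{for }N\le n^{4/3},\text{ if $\xi$ is unknown},$$
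$$\Theta\Big(\min\Big\{1,\frac{\sqrt n}N\Big\}\Big)\quad\text{for }N\le n^{3/4},\text{ if $\xi$ is known}.$$
*The constants depend only on $\mathcal P$, $\lambda$ and $\tau$.*

*Proof.* The upper bounds are trivial for $N\le n_*$. For larger $N$ they follow from Lemma 1 and Theorem 1, since $N^{-1/3}\le n_*/N$ in the stated ranges.

For the lower bounds, choose $L$ and $\kappa\le1/4$ with $\gamma:=f_L(1-\kappa)-f_L(0)>0$, and let $\tau\ge\tau_L$. Apply Lemma 5, and put $\theta_+=1-\kappa\eta$ and $\theta_-=1-(1-\kappa)\eta$. By convexity,
$$f_L(\theta_+)-f_L(\theta_-)\ge(\theta_+-\theta_-)\frac{f_L(\theta_+)-f_L(0)}{\theta_+}\ge\frac{\gamma\eta}2.$$
So the tight factors under $\mathcal P^+$ and $\mathcal P^-$ are separated by an interval of length at least $\gamma\eta/(4\sqrt{f_L(1)})$. Under one of the two laws, any estimate falls on the wrong side of its midpoint with probability at least $(1-\kappa)/2$. The worst-case risk is therefore at least a constant times $\eta$. ∎

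**Notes.**

- Theorem 2 needs no regularity and allows $\bar\beta=\infty$.
- The procedure may know $\mathcal P$ completely, and with it $B$, $M$ and the whole law of the feature process.
- By Lemmas 1 and 3, $\bar\beta$ is the smallest valid factor that is unchanged by refinement.

## 3. MDP Applications and Comparisons of Bounds

Write $\mathbf 1$ for the vector of ones. In the on-policy case, $\|A\|_\xi=\alpha_\lambda:=\alpha(1-\lambda)/(1-\alpha\lambda)$. Here $\bar\beta$ can be computed from $B$ and $M$ alone.

**Proposition 1 (Comparison with the bounds in (2)).** *Let $w\equiv\alpha\in(0,1]$. Then*
$$Y=\alpha_\lambda^2B-\frac{\alpha^2\lambda(1-\lambda)}{1-\alpha^2\lambda^2}\,(2\alpha_\lambda B-M-M').\tag{7}$$
*Moreover:*

- *(a) $\bar\beta^2\le\Gamma(\alpha_\lambda^2B)$, with strict inequality if $\lambda>0$ and $\mathbf 1\notin S$.*
- *(b) If $\alpha=1$, then $\bar\beta^2=\Gamma(B)/(1+\lambda)$.*
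- *(c) If all $q_{ij}>0$ and $\mathbf 1\notin S$, then $\beta<\bar\beta$, so Theorem 3 applies.*

*Proof.* Taking second moments in (5) gives
$$Y=\alpha^2\big(\lambda^2Y+\lambda(1-\lambda)(M+M')+(1-\lambda)^2B\big),$$
which rearranges to (7).

(a) We have $\langle x,Ax\rangle_\xi\le\alpha_\lambda\|x\|_\xi^2$. Equality forces $\langle x,Qx\rangle_\xi=\|x\|_\xi^2$, and hence that $x$ is constant. So $2\alpha_\lambda B-M-M'$ is positive semidefinite, and it is definite if $\mathbf 1\notin S$.

(b) The identity $I=J(B-M)B^{-1}(B-M)'J'$ shows that $\Gamma(X)$ is the largest eigenvalue of $J(B-M-M'+X)J'$. For $\alpha=1$, (7) gives $B-M-M'+Y=(2B-M-M')/(1+\lambda)$.

(c) If $v'(Y-R)v=0$, then $v'y_t=g(i_t)$ almost surely for some function $g$. By (5), $g(j)=\alpha(\lambda g(i)+(1-\lambda)v'\phi(i))$ for all $i,j$. Thus $g$ and $\Phi v$ are constant, so $v=0$. Hence $Y-R$ is positive definite. ∎

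For example, take $\alpha=1$, independent successive states, and features of mean zero. Then $M=R=0$ and $\beta=1$. Both bounds in (2) give the factor $\sqrt2$ for every $\lambda$, which is the over-relaxation pointed out in [1]. In contrast, $\bar\beta=\sqrt{2/(1+\lambda)}$. Theorem 2 shows that, over the refinements of this problem, short runs cannot remove the remaining gap.

With exploration, that gap can be infinite. The cause is the known possibility that traces have unbounded variance [15].

**Proposition 2 (Exploration).** *Suppose that $w\ge0$ and that $S$ contains a strictly positive vector. Put $T_2=[q_{ij}w_{ij}^2]$. Then $\bar\beta<\infty$ if and only if $\lambda^2\sigma(T_2)<1$.*

*Proof.* Term $l$ of (4) has second moment
$$(1-\lambda)^2\lambda^{2l-2}\sum_i\xi_i|\phi(i)|^2(T_2^l\mathbf 1)_i.$$
If $\lambda^2\sigma(T_2)<1$, the series therefore converges in $L^2$.

Otherwise, choose $v$ with $\Phi v>0$. All terms of $v'y_0$ are nonnegative, so $E(v'y_0)^2$ is at least a positive constant times $\sum_l\lambda^{2l}\,\mathbf 1'T_2^l\mathbf 1$. This diverges because $\mathbf 1'T_2^l\mathbf 1\ge\sigma(T_2)^l$. ∎

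For example, let $P$ exchange two states, and take $q_{ij}=1/2$, $\alpha<1$ and $S=\mathrm{span}\{\mathbf 1\}$. Then $\beta=1$ for every $\lambda$. But $T_2=2\alpha^2P$, so $\bar\beta=\infty$ once $\alpha\lambda\ge1/\sqrt2$. In that range, Theorem 2 applies with arbitrarily large $\beta_0$. The refinements are again exploration problems, since $[\tilde q_{uv}\tilde w_{uv}/\alpha]$ is stochastic.

## 4. Discussion

For regular problems with bounded mixing time, the two factors have very different costs.

- The factor $\bar\beta$ needs only averages of $k\times k$ matrices, with no contraction and no knowledge of $\|A\|_\xi$.
- Guaranteeing any fixed improvement on $\bar\beta$, in the sense of Theorem 2, takes order $n/\log n$ steps, or $\sqrt n$ steps with known weights.
- The same order of steps already determines the tight factor $\beta$ to any fixed accuracy.

The lower bounds concern one forward run. They do not cover access to the entries of $Q$, backward simulation, or prior knowledge of reversibility. The mixing bound $\tau$ in Theorem 2 may grow as $\beta_0$ approaches $\bar\beta$. The estimators of $\beta$ store information for each visited state, and the term $N^{-1/3}$ in Theorem 1 has not been optimized.
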